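\documentclass[a4paper, 10pt, onecolumn]{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\qv}{\mathbf{q}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}

\newcommand{\Am}{\mathbf{A}}
\newcommand{\Bm}{\mathbf{B}}
\newcommand{\Em}{\mathbf{E}}
\newcommand{\Fm}{\mathbf{F}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Imat}{\mathbf{I}}
\newcommand{\Mm}{\mathbf{M}}
\newcommand{\Nm}{\mathbf{N}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Um}{\mathbf{U}}
\newcommand{\Vm}{\mathbf{V}}
\newcommand{\Xm}{\mathbf{X}}
\newcommand{\Gammam}{\boldsymbol{\Gamma}}
\newcommand{\Pim}{\boldsymbol{\Pi}}

\newcommand{\range}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
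\newtheorem{definition}{Definition}[section]

\begin{document}

\title{A Two-dimensional Proof of the Eigen-updating Bound\\ for Spectral Graph Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral clustering of an evolving graph can be accelerated by storing only the leading eigenvectors of a matrix and updating them as the graph changes. Dhanjal, Gaudel and Cl\'emen\c{c}on (2013) bounded the canonical angles between the resulting subspace and the exact one by combining the Davis--Kahan $\sin\Theta$ theorem with Weyl's inequality. We prove their theorem, with the same constants, using neither result. Each angle is treated separately, by evaluating one quadratic form in two orthonormal bases of a plane, and the Frobenius and spectral bounds follow by taking a sum and a maximum. No matrix equation is estimated and no perturbed eigenvalue is located. The argument is a shortened form of a computation from the theory of the $\tan 2\Theta$ estimate, and it yields a sharper bound at no extra cost.
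\end{abstract}

\section{Introduction}

\textit{Spectral clustering} groups the vertices of a graph according to a few extreme eigenvectors of its Laplacian \cite{ng2001spectral}. When the graph varies over time, computing these vectors afresh at each step is expensive. Building on the Singular Value Decomposition (SVD) updates of \cite{zha1999updating}, Dhanjal, Gaudel and Cl\'emen\c{c}on \cite{dhanjal2014efficient} proposed to store only the best rank-$k$ approximation $\Am_k$ of the current matrix $\Am$. After a change $\Bm$, the leading eigenvectors of $\Am_k+\Bm$ then stand in for those of $\Am+\Bm$. Their main result, Theorem 5.4 in the arXiv version, bounds the error of this substitution without reference to the spectrum of $\Am+\Bm$.

Although that spectrum is absent from the bound, the known proof passes through it. One perturbation theorem bounds the angles in terms of an eigenvalue of $\Am+\Bm$, and a second eliminates the eigenvalue. In this paper we avoid both steps. All we use about the eigenvalues of $\Am+\Bm$ is that the first $k$ are no smaller than the others, and the theorem reduces to the inequality $\cos^2\theta-\sin^2\theta\leq\cos\theta$. The prerequisites are the definition of canonical angles, expansion in an orthonormal eigenbasis and the Cauchy--Schwarz inequality.
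\medskip

Section \ref{sec:previous} reviews the existing arguments and says what we borrow from them. The proof is in Section \ref{sec:quality}, which does not depend on that review, and Section \ref{sec:discussion} concludes.
\medskip

\noindent\textbf{Notation}: Matrices and vectors are real and are set in bold, $\range(\Xm)$ is the column space of $\Xm$, and $\|\xv\|$ is the Euclidean norm. The Frobenius and spectral norms are $\|\Xm\|_F=\sqrt{\tr(\Xm^T\Xm)}$ and $\|\Xm\|_2=\sqrt{\lambda_{\max}(\Xm^T\Xm)}$. Eigenvalues are listed from largest to smallest, and eigenvectors are orthonormal and listed in the same order. If $\Um$ is a matrix of eigenvectors then $\Um_k$ holds its first $k$ columns and $\Um_{k^\bot}$ the rest, and diagonal matrices of eigenvalues are split likewise. For $\Am=\sum_i\omega_i\qv_i\qv_i^T$ we put $\Am_k=\sum_{i\leq k}\omega_i\qv_i\qv_i^T$ and $\Am_{k^\bot}=\Am-\Am_k$.

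\section{Subspace Perturbation}\label{sec:previous}

Let $\Am+\Bm=\Um\Gammam\Um^T$ and $\Am_k+\Bm=\Vm\Pim\Vm^T$ have eigenvalues $\gamma_i$ and $\pi_i$ respectively. In \cite{dhanjal2014efficient} the authors quote the $\sin\Theta$ theorem \cite{davis1970rotation, stewart1990matrix} and Weyl's inequality \cite{weyl1912asymptotische}. The shortest complete proof previously known to us is obtained by writing out the standard proof of the former, as in \cite[Section 2.3.4]{chen2021spectral}. It studies $\Xm=\Um_{k^\bot}^T\Vm_k$ and has three parts:
\begin{enumerate}
\item One derives the Sylvester equation $\Gammam_{k^\bot}\Xm-\Xm\Pim_k=\Um_{k^\bot}^T\Am_{k^\bot}\Vm_k$ and shows that its left-hand side has norm at least $(\pi_k-\gamma_{k+1})\|\Xm\|$. This uses upper and lower bounds for norms of products, along with either semi-definiteness or a shift of the spectrum.
\item One proves Weyl's inequality $\gamma_{k+1}\leq\pi_{k+1}+\omega_{k+1}$, by the min-max principle or the dimension count behind it.
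\item One shows that the nonzero singular values of $\Xm$ are the nonzero sines of the canonical angles.
\end{enumerate}
None of the three is needed below.

The work closest to ours concerns a different estimate, the $\tan2\Theta$ theorem of Davis and Kahan \cite{davis1963rotation, davis1970rotation} for off-diagonal perturbations. The idea of testing an operator on the plane belonging to one canonical angle is theirs. A form of the identities \eqref{eqn:rotation} below is explicit in Kostrykin, Makarov and Motovilov \cite[Equations (2.19)--(2.24)]{kostrykin2004generalization}. Working in Hilbert space, the latter authors select the perturbed subspace by a spectral threshold, prove that it is the graph of an operator, take the polar decomposition of this operator, and exclude angles above $45^\circ$ by contradiction.

Our contribution is to observe that the plane computation applies directly to the updating problem, and that these preliminaries can then be discarded. The denominator in the bound of \cite{dhanjal2014efficient} is read as a gap between Rayleigh quotients of $\Am+\Bm$ on $\range(\Vm_k)$ and on its orthogonal complement, which is immediate. The scalar inequality we apply holds on all of $[0^\circ,90^\circ]$, so large angles need not be excluded first.

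\section{Quality of the Updated Eigenvectors}\label{sec:quality}

We first fix the two notions appearing in the theorem, and then state and prove it.

\subsection{Leading Eigenspaces and Canonical Angles}

Let $\Sm$ be symmetric with eigenvalues $\lambda_i$. Take a unit vector $\xv$ in the span of its first $k$ eigenvectors and a unit vector $\yv$ orthogonal to this span. Expanding both in the eigenbasis shows that
\begin{equation}\label{eqn:leading}
\xv^T\Sm\xv\geq\lambda_k\geq\lambda_{k+1}\geq\yv^T\Sm\yv
\qquad\text{and}\qquad
\yv^T\Sm\xv=0.
\end{equation}

\begin{definition}[see \cite{bjorck1973numerical}]\label{def:angles}
Let $\Um_k,\Vm_k\in\mathbb{R}^{n\times k}$ have orthonormal columns, and take an SVD
$$
\Um_k^T\Vm_k=\Fm\,\diag(\cos\theta_1,\ldots,\cos\theta_k)\,\Gm^T,
\qquad 0^\circ\leq\theta_i\leq90^\circ.
$$
The $\theta_i$ are the \emph{canonical angles} between $\range(\Um_k)$ and $\range(\Vm_k)$, and $\Theta(\range(\Um_k),\range(\Vm_k))$ is the diagonal matrix they form. The columns $\uv_i$ of $\Um_k\Fm$ and $\vv_i$ of $\Vm_k\Gm$ are the \emph{canonical vectors}.
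\end{definition}

The canonical vectors are thus orthonormal bases of the two subspaces, with
\begin{equation}\label{eqn:canonical}
\uv_i^T\vv_i=\cos\theta_i
\qquad\text{and}\qquad
\uv_i^T\vv_j=0\quad(i\neq j).
\end{equation}
These are the angles used in \cite{dhanjal2014efficient}. When $2k>n$ that paper omits $2k-n$ zero angles, which affects neither norm.

\subsection{Angles Between Exact and Updated Eigenspaces}

The following is the main theorem of \cite{dhanjal2014efficient}. The original statement also assumes that $\Am+\Bm$ is positive semi-definite and that $\gamma_k\neq\gamma_{k+1}$. We leave out these conditions since the proof does not use them.

\begin{theorem}[Dhanjal, Gaudel and Cl\'emen\c{c}on]\label{thm:main}
Let $\Am\in\mathbb{R}^{n\times n}$ be symmetric positive semi-definite with eigenvalues $\omega_i$, let $\Bm\in\mathbb{R}^{n\times n}$ be symmetric, and let $1\leq k<n$. Take any eigen-decompositions $\Am+\Bm=\Um\Gammam\Um^T$ and $\Am_k+\Bm=\Vm\Pim\Vm^T$, with $\Pim=\diag(\pi_1,\ldots,\pi_n)$. If
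$$
\delta=\pi_k-\pi_{k+1}-\omega_{k+1}>0,
$$
then $\Theta=\Theta(\range(\Um_k),\range(\Vm_k))$ satisfies
$$
\|\sin\Theta\|_F\leq\frac{\sqrt{\tr(\Vm_k^T\Am_{k^\bot}^2\Vm_k)}}{\delta}
\qquad\text{and}\qquad
\|\sin\Theta\|_2\leq\frac{\sqrt{\lambda_{\max}(\Vm_k^T\Am_{k^\bot}^2\Vm_k)}}{\delta}.
$$
\end{theorem}

\begin{proof}
Put $\Mm=\Am+\Bm$, $\Nm=\Am_k+\Bm$ and $\Em=\Am_{k^\bot}$. Then $\Mm=\Nm+\Em$, and the eigenvalues of $\Em$ lie in $[0,\omega_{k+1}]$. The two numerators are $\|\Em\Vm_k\|_F=(\sum_i\|\Em\vv_i\|^2)^{1/2}$ and $\|\Em\Vm_k\|_2\geq\max_i\|\Em\vv_i\|$, so it suffices to show that $\delta\sin\theta_i\leq\|\Em\vv_i\|$ for each $i$.

Drop the index, write $c=\cos\theta$ and $s=\sin\theta$, and assume $s>0$ as otherwise there is nothing to prove. By \eqref{eqn:canonical}, $\wv=(\vv-c\uv)/s$ and $\zv=(\uv-c\vv)/s$ are unit vectors orthogonal to $\range(\Um_k)$ and $\range(\Vm_k)$ respectively, and
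$$
\vv=c\uv+s\wv,\qquad \zv=s\uv-c\wv.
$$
Applying \eqref{eqn:leading} to $\Mm$ gives $\wv^T\Mm\uv=0$ and $d:=\uv^T\Mm\uv-\wv^T\Mm\wv\geq0$. Hence
\begin{equation}\label{eqn:rotation}
\vv^T\Mm\vv-\zv^T\Mm\zv=(c^2-s^2)d,
\qquad
\zv^T\Mm\vv=scd.
\end{equation}
Applying \eqref{eqn:leading} to $\Nm$ and adding the contribution of $\Em$ gives
\begin{equation}\label{eqn:gap}
\vv^T\Mm\vv\geq\pi_k,
\qquad
\zv^T\Mm\zv\leq\pi_{k+1}+\omega_{k+1},
\qquad
\zv^T\Mm\vv=\zv^T\Em\vv.
\end{equation}
Therefore $\delta\leq(c^2-s^2)d\leq cd$, and so $\delta s\leq scd=\zv^T\Em\vv\leq\|\Em\vv\|$.
\end{proof}

\subsection{A Sharper Bound}

Keeping the factor $c^2-s^2$ in the last line of the proof gives the $\tan2\Theta$ estimate of \cite{davis1970rotation} in the form appropriate to eigen-updating.

\begin{corollary}\label{cor:tan}
Under the hypotheses of Theorem \ref{thm:main} every canonical angle is less than $45^\circ$, and in both the Frobenius and spectral norms
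$$
\tfrac12\|\tan2\Theta\|\leq\frac{\|(\Imat-\Vm_k\Vm_k^T)\Am_{k^\bot}\Vm_k\|}{\delta}.
$$
\end{corollary}

\begin{proof}
Consider a nonzero angle, with the notation above. From $0<\delta\leq(c^2-s^2)d$ and $d\geq0$ we get $d>0$ and $c>s$. Since $\zv$ is a unit vector orthogonal to $\range(\Vm_k)$,
$$
\tfrac12\tan2\theta=\frac{scd}{(c^2-s^2)d}\leq\frac{\zv^T\Em\vv}{\delta}\leq\frac{\|(\Imat-\Vm_k\Vm_k^T)\Em\vv\|}{\delta}.
$$
Summing squares or taking the maximum over the angles completes the proof.
\end{proof}

The spectral bound of Theorem \ref{thm:main} can exceed $1$ when $\delta$ is small, as happens in the experiments of \cite{dhanjal2014efficient}, whereas the corollary gives $\|\sin\Theta\|_2<1/\sqrt2$ for every $\delta>0$.

\section{Discussion}\label{sec:discussion}

We have derived the eigen-updating bound of \cite{dhanjal2014efficient} without appeal to any perturbation theorem. On the plane belonging to a canonical angle, the quadratic form of $\Am+\Bm$ is diagonal in one orthonormal basis and that of $\Am_k+\Bm$ is diagonal in another. Comparing the two bases bounds the angle. The unknown spectrum of $\Am+\Bm$ enters through the single number $d$, of which only the sign is needed, and this is why Weyl's inequality disappears. Since the angles are bounded individually, one computation serves for both norms.

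The only property of the symmetric matrix $\Em$ that we used is that its eigenvalues lie in an interval of length $\omega_{k+1}$. Thus, for any symmetric $\Nm$ and $\Mm=\Nm+\Em$, the proof applies with $\omega_{k+1}$ replaced by $\lambda_{\max}(\Em)-\lambda_{\min}(\Em)$ in the definition of $\delta$, because \eqref{eqn:gap} is needed only for the difference $\vv^T\Mm\vv-\zv^T\Mm\zv$ and for the cross term. In particular $\Em$ may be the sum of the parts discarded over several successive updates. Estimating this sum cheaply, so as to decide when the eigenvectors should be recomputed, is a natural question for further work.

\end{document}
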